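# The price of balance in maximum cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the Goemans–Williamson ratio $\alpha=0.87856\ldots$ is lost when each shore of a cut in a weighted graph must contain a fixed fraction $\varepsilon$ of the $n$ vertices. The cut is compared with the best one whose shores differ in size by at most $\eta_0 n$, where $0\le\eta_0\le 1-2\varepsilon$. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, we prove that the best ratio achievable in randomized polynomial time is
$$\alpha-\varepsilon^{\Theta(1/(\eta_0+\varepsilon)^2)},$$
with absolute constants in the exponent. The algorithmic half of this statement needs no assumption. For $\eta_0=1-2\varepsilon$, which is Maximum Cut with Limited Unbalance, the loss lies between two fixed powers of $\varepsilon$. For $\eta_0=0$, the largest $\varepsilon$ compatible with ratio $\alpha-\delta$ is $\Theta\big(\sqrt{\ln\ln(1/\delta)/\ln(1/\delta)}\big)$ as $\delta\to0$. The main tool is a rigidity theorem for hyperplane rounding with polynomial error bounds.

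*Keywords:* Maximum cut; Limited unbalance cut; Hardness of approximation; Unique games; Semidefinite programming

## 1. Introduction

In Maximum Cut with Limited Unbalance (MaxCUT-LU) we are given a graph on $n$ vertices with nonnegative edge weights, and we look for a heaviest cut whose shores differ in size by at most $\eta n$. Equivalently, each shore must have at least $\varepsilon n$ vertices, where $\varepsilon=(1-\eta)/2$. The case $\eta=0$ is Max Bisection. With no constraint, Goemans and Williamson [10] achieve the ratio $\alpha=0.87856\ldots$, which is optimal under the Unique Games Conjecture (UGC) [11,12,15]. Galbiati and Maffioli [9] obtained ratios for MaxCUT-LU that start from $0.699$ at $\eta=0$ and approach $\alpha$, with a loss linear in $\varepsilon$, as $\eta\to1$. This raises the question of how large a loss the constraint really forces.

Later work has concentrated on exact cardinalities. For Max Bisection, Raghavendra and Tan [18] reached $0.85$. Austrin, Benabbas and Georgiou [2] reached $0.8776$ and conjectured that $\alpha$ can be approached. Brakensiek, Huang, Potechin and Zwick [6] gave evidence against this conjecture, namely a computer-assisted integrality gap and a dictatorship test of ratio below $0.87853$. Austrin and Stanković [3] proved UG-hardness of about $0.858$ when a shore has a prescribed size near $0.365n$. Their argument needs balanced cuts to be forbidden, so it does not apply to MaxCUT-LU.

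In this paper we determine the loss up to a constant factor in its logarithm. We allow the benchmark to be the best cut of unbalance at most $\eta_0n$, for any $\eta_0\le\eta$, and we write $r(\eta_0,\eta)$ for the best achievable ratio. We show that there are absolute constants $c,C>0$ such that, for all $0\le\eta_0\le\eta<1$,
$$e^{-C\Lambda}\ \le\ \alpha-r(\eta_0,\eta)\ \le\ e^{-c\Lambda},\qquad \Lambda:=\frac{\ln(1/\varepsilon)}{(\eta_0+\varepsilon)^2}. \tag{1}$$
The right inequality is Theorem 4 and is unconditional. The left one is Theorem 13 and assumes the UGC and $\mathrm{NP}\neq\mathrm{RP}$. A proof of the UGC has been announced [17]; we keep it as a hypothesis.

Under these hypotheses the conjecture of [2] fails, by the case $\eta=0$. Our subject, however, is the size of the loss, which has two very different regimes (see Corollary 14 and Table 1). When $\eta_0=\eta$, the rate of convergence in [9] can be improved at most polynomially. When $\eta_0=0$, the loss is only $\varepsilon^{\Theta(1/\varepsilon^2)}$.

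Both bounds have the same cause. After suitable conditioning, a random hyperplane is very likely to give a feasible cut unless one Gaussian coordinate exceeds a constant times $\sqrt\Lambda$. Conversely, Theorem 10 shows that a threshold rounding which loses only $s$ is within $s^{\Omega(1)}$ of a hyperplane rounding, and must reproduce such rare events.

Several ingredients come from earlier work. Mossel and Neeman [14] proved that almost optimal oblivious roundings are close to hyperplane rounding. The roundings we must handle are not oblivious, since they see the bias of each vertex, and they may be tested only on pairs obeying the triangle inequalities. Our estimate on the sphere follows the rearrangement approach of Feige and Schechtman [8]. The reduction is that of [12] with biased long codes, as in Austrin [1]. From [6] we take the idea of keeping every edge at the critical correlation while choosing vertex weights independently of degrees. Conditioning is from [5,18].

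Section 2 fixes the notation and Section 3 presents the algorithms. Section 4 proves the rigidity theorem, from which Section 5 builds the hard instances. Section 6 collects the results.

## 2. The formulation

Throughout, $n$ is even. Representing a cut by a vector $x\in\{-1,1\}^n$, we let
$$w^*(\eta):=\max\Big\{\frac14\sum_{i,j}w_{ij}(1-x_ix_j):\ \Big|\sum_i x_i\Big|\le\eta n\Big\}.$$
Fix constants $0\le\eta_0\le\eta<1$ and let $\varepsilon=(1-\eta)/2$. A cut is *feasible* if $|\sum_ix_i|\le\eta n$. We define $r(\eta_0,\eta)$ as the supremum of the numbers $r$ for which some randomized polynomial time algorithm always returns a feasible cut, of expected weight at least $r\,w^*(\eta_0)$.

Let $\theta$ be the angle minimizing $2\theta/(\pi(1-\cos\theta))$ on $(0,\pi]$ and let $\sigma=-\cos\theta$. Then
$$0.689<\sigma<0.690,\qquad \frac\theta\pi=\alpha\,\frac{1+\sigma}2. \tag{2}$$
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and we put $\tau(\mu)=\mu/\sqrt{1-\mu^2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

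A *unique game* is a regular bipartite graph with sides $U,U'$ and a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The UGC, in its standard regular form (see [3, Conjecture 2.7]), states that for each $\xi>0$ there is an $R$ for which it is NP-hard to distinguish games in which a fraction $1-\xi$ of the edges can be satisfied from games in which at most a fraction $\xi$ can.

## 3. The algorithms

When $\eta_0+\varepsilon$ is not small, the rebalancing algorithm of [9] suffices. When it is small, we apply ordinary hyperplane rounding to a conditioned solution of the sum-of-squares hierarchy. We treat the relaxations as solved exactly, since the numerical error can be made arbitrarily small and $r$ is a supremum. The integer $T$ depends only on $\eta_0$ and $\eta$.

**Algorithm 1.**

1. For each even $k$ with $0\le k\le\eta_0n$, solve the degree $2T+4$ sum-of-squares relaxation of maximum cut with the constraint $\sum_ix_i=k$. Keep the pseudo-expectation $\tilde E$ of largest value.
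2. Choose $t$ uniformly in $\{0,\dots,T-1\}$. Repeat $t$ times: pick a uniformly random vertex $j$, sample $x_j$ from its current marginal, and condition $\tilde E$ on the outcome.
3. Compute unit vectors $\mathbf v_0,\dots,\mathbf v_n$ with $\mathbf v_0\cdot\mathbf v_i=\mu_i:=\tilde E[x_i]$ and $\mathbf v_i\cdot\mathbf v_j=\tilde E[x_ix_j]$.
4. Draw a standard Gaussian vector $\mathbf G$ and let $S=\{i:\mathbf G\cdot\mathbf v_i<0\}$.
5. Return the cut defined by $S$ if it is feasible, and any bisection otherwise.

Conditioning preserves the identity $\sum_i\mu_i=k$, and it preserves the objective value in expectation. Hence, by [10], the cut of line 4 has expected weight at least $\alpha w^*(\eta_0)$. Let $g=\mathbf G\cdot\mathbf v_0$ and $N=|S|/n$. Let $\bar N$ be the expectation of $N$ given $g$ and the choices of line 2.

**Lemma 2.** *We have $\Pr\{|N-\bar N|>\varepsilon\}\le 2T^{-1/8}/\varepsilon$.*

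**Proof.** Let $C_{ij}=\tilde E[x_ix_j]-\mu_i\mu_j$. Conditioning on a nonconstant $x_j$ lowers the variance of $x_i$ by $C_{ij}^2/C_{jj}\ge C_{ij}^2$ in expectation. The average variance lies in $[0,1]$, so after line 2 we have $E[n^{-2}\sum_{i,j}C_{ij}^2]\le1/T$, as in [5].

Put $h=T^{-1/8}$. Let $f$ equal $1$ on $(-\infty,-h]$, equal $0$ on $[0,\infty)$, and be linear in between. Let $N'$ be the average of the numbers $f(\mathbf G\cdot\mathbf v_i)$ and let $\bar N'$ be its conditional expectation. Each $\mathbf G\cdot\mathbf v_i$ is standard normal, so $E|N-N'|$ and $E|\bar N-\bar N'|$ are at most $h/2$.

Conditionally, the variables $\mathbf G\cdot\mathbf v_i$ are jointly Gaussian with covariances $C_{ij}$. By the Gaussian covariance identity, their images under the $(1/h)$-Lipschitz function $f$ have covariances at most $|C_{ij}|/h^2$. Thus $E|N'-\bar N'|\le T^{-1/4}/h=h$. Altogether $E|N-\bar N|\le2h$, and Markov's inequality applies. ■

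**Lemma 3.** *If $\eta_0+\varepsilon\le10^{-4}$ and $0<|g|\le\sqrt\Lambda/10$, then $2\varepsilon\le\bar N\le1-2\varepsilon$.*

**Proof.** We have $\bar N=\frac1n\sum_i\Phi(-g\tau(\mu_i))$, where $\tau(\pm1)=\pm\infty$, and $|\frac1n\sum_i\mu_i|\le\eta_0$. By changing the signs of $g$ or of all the $\mu_i$, it suffices to prove the lower bound for $g>0$.

If at least $4\varepsilon n$ of the $\mu_i$ are nonpositive, then $\bar N\ge2\varepsilon$. Otherwise the positive parts of the $\mu_i$ have average at most $\eta_0+4\varepsilon$. At least half of the vertices then have $\mu_i\le8(\eta_0+\varepsilon)$, and hence $\tau(\mu_i)\le10(\eta_0+\varepsilon)$. With $y=\sqrt{\ln(1/\varepsilon)}$ we obtain
$$\bar N\ge\frac{\Phi(-y)}2\ge\frac{\varphi(y)}{4y}=\frac{\sqrt\varepsilon}{4y\sqrt{2\pi}}\ge2\varepsilon.\qquad■$$

**Theorem 4.** *For all $0\le\eta_0\le\eta<1$ we have $r(\eta_0,\eta)\ge\alpha-e^{-c\Lambda}$.*

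**Proof.** By [9, Theorem 11], $r(\eta_0,\eta)\ge\alpha(1-\varepsilon)$. If $\eta_0+\varepsilon>10^{-4}$ this is enough, because then $\varepsilon\le\exp(-10^{-8}\Lambda)$.

Otherwise run Algorithm 1 with $T$ so large that $2T^{-1/8}/\varepsilon\le e^{-\Lambda/200}$. Since $\Pr\{|g|>\sqrt\Lambda/10\}\le e^{-\Lambda/200}$, the two lemmas show that $S$ is infeasible with probability at most $2e^{-\Lambda/200}$. A random bisection cuts at least half of the total weight in expectation, so the total weight is at most $2w^*(\eta_0)$. The ratio is therefore at least $\alpha-4e^{-\Lambda/200}$. This is at least $\alpha-e^{-\Lambda/400}$, since $\Lambda\ge10^8$. ■

## 4. The rigidity of hyperplane rounding

We put $a=1/80$, $I=[-a,a]$, $b=\sqrt\sigma$ and
$$\mathcal C=\{(\mu,\mu'):\ |\mu+\mu'|\le0.3,\ \ \mu\mu'\ge-0.6\}.$$
On this compact set $|\mu-\mu'|<1.58$. Hence
$$P_{\mu,\mu'}(x,y)=\tfrac14(1+\mu x+\mu'y-\sigma xy),\qquad x,y\in\{-1,1\}, \tag{3}$$
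is a distribution with full support. It has means $\mu,\mu'$, called *biases*, and $\Pr\{x\neq y\}=(1+\sigma)/2$. Its correlation coefficient
$$\varrho(\mu,\mu')=-\frac{\sigma+\mu\mu'}{\sqrt{(1-\mu^2)(1-\mu'^2)}}$$
lies in $(-1,0)$. We fix a compact neighborhood $\mathcal C^+$ of $\mathcal C$ on which all this remains true.

For $u\in[-1,1]$ let $t(u)=\Phi^{-1}((1+u)/2)$. Let $Q(u,v;\varrho)$ be the probability that exactly one of the events $Z\le t(u)$ and $Z'\le t(v)$ occurs, where $Z,Z'$ are standard normals of correlation $\varrho$. The function $Q$ is $\frac12$-Lipschitz in $u$ and in $v$. Moreover $|\partial Q/\partial\varrho|\le1/(\pi\sqrt{1-\varrho^2})$, because this derivative is $-2$ times a bivariate normal density.

A *profile* is a Borel function $m:(-1,1)\to[-1,1]$. It describes a threshold rounding that gives mean $m(\mu)$ to a vertex of bias $\mu$. This rounding cuts a pair with probability
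$$Q_m(\mu,\mu')=Q\big(m(\mu),m(\mu');\varrho(\mu,\mu')\big).$$
A *mixture* is a finitely supported distribution on profiles. For $0<s<1/2$, a mixture is *$s$-good* if $E\,Q_m\ge\theta/\pi-s$ at every point of $\mathcal C$. In this section a quantity is called *small* if its absolute value is at most $Cs^c$.

Hyperplane rounding, conditioned on the value $g$ of $\mathbf G\cdot\mathbf v_0$, has the profile
$$h_g(\mu)=2\Phi(g\tau(\mu))-1.$$
Since $2|y|\varphi(y)\le1$ for all $y$, we have, for every $g$,
$$|h_g'(\mu)|\le\frac1{|\mu|(1-\mu^2)}. \tag{4}$$
We shall show that an $s$-good mixture consists essentially of profiles $h_g$, and that large values of $g$ must occur in it.

### 4.1. Small biases

Let $\mathbf x,\mathbf y$ be a uniformly random pair of unit vectors of $\mathbb R^d$ with $\mathbf x\cdot\mathbf y=-\sigma$. Let $X,Y$ be their projections on the first two coordinates. Recall that $\Pr\{|X|>y\}=(1-y^2)^{(d-2)/2}$ for $0\le y\le 1$.

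Let $D$ be the disc of radius $2a$ about the origin. For a measurable $f$ from the unit disc to $[-1,1]$ define
$$M(f)=\int_Df(X)\,X\,dX,\qquad M_0=\int_D|X_1|\,dX.$$
Clearly $|M(f)|\le M_0$.

**Lemma 5.** *For $d\ge20$,*
$$\frac{1-E[f(X)f(Y)]}2\le\frac\theta\pi+Ce^{-d/50}-\frac12e^{-d/200}\big(M_0^2-|M(f)|^2\big).$$

**Proof.** Split $f=f_e+f_o$ into its even and odd parts. The mixed terms have mean zero, since $(X,Y)$ and $(-X,-Y)$ have the same law.

*The even part.* Expanding in spherical harmonics, $E[f_e(X)f_e(Y)]$ is a combination of the numbers $P_k(\sigma)$, $k$ even, with nonnegative coefficients of sum at most 1. Here $P_k$ is the Legendre polynomial in dimension $d$. It satisfies [16]
$$(k+d-2)P_{k+1}(\sigma)=(2k+d-2)\sigma P_k(\sigma)-kP_{k-1}(\sigma),\qquad P_k(\sigma)=E\big(\sigma+i\sqrt{1-\sigma^2}\,\xi\big)^k,$$
where $\xi$ is a coordinate of a random unit vector of $\mathbb R^{d-1}$.

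For $k\le d/10$ we have $(2k+d-2)\sigma-2k/\sigma\ge(k+d-2)\sigma/2$. Starting from $P_0=1$ and $P_1(\sigma)=\sigma$, induction gives $P_{k+1}(\sigma)\ge\frac\sigma2P_k(\sigma)>0$ in this range. For $k>d/10$ the second formula gives
$$|P_k(\sigma)|\le0.61^{d/20}+\Pr\{|\xi|>1/2\}\le2e^{-d/50}.$$
Therefore $E[f_e(X)f_e(Y)]\ge-2e^{-d/50}$.

*The odd part.* Put $Y'=-Y$. We must bound $E[f_o(X)f_o(Y')]$ from above. Write $-\mathbf y=\sigma\mathbf x+\sqrt{1-\sigma^2}\,\mathbf z$ and let $Z$ be the projection of $\mathbf z$. The density of $X$ is proportional to $(1-|X|^2)^{(d-4)/2}$. Given $\mathbf x$, the density of $Z$ is proportional to
$$(1-|X|^2)^{-1/2}\big(1-Z^{\mathsf T}(\mathrm{Id}-XX^{\mathsf T})^{-1}Z\big)_+^{(d-5)/2}.$$
On the support, the product is $\det(\mathrm{Id}-XX^{\mathsf T}-ZZ^{\mathsf T})^{(d-5)/2}\le1$. Hence $(X,Y')$ has density $c_dJ_+^{(d-5)/2}$ on the product of two unit discs, where $c_d\ge\pi^{-2}$ and
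$$J=\frac{(1-|X|^2)(1-|Y'|^2)-(\sigma-X\cdot Y')^2}{1-\sigma^2}.$$

For fixed radii $|X|,|Y'|\le0.8$ this density is nondecreasing in $X\cdot Y'$, because $0.64<\sigma$. On $D\times D$ we have $J\ge1-8(2a)^2=1-1/200$. There the derivative of the density with respect to $X\cdot Y'$ is
$$c_d(d-5)\,\frac{\sigma-X\cdot Y'}{1-\sigma^2}\,J^{(d-7)/2}\ge e^{-d/200}.$$
Thus the kernel
$$k(X,Y')=c_dJ_+^{(d-5)/2}-e^{-d/200}\,(X\cdot Y')\,\mathbf 1_{D\times D}$$
is still nondecreasing in $X\cdot Y'$ for fixed radii at most $0.8$.

We now use the rearrangement inequality on the circle [4]. It states that, for a bounded kernel that is nondecreasing in the inner product, $\iint f_1f_2k$ does not decrease when $f_1,f_2$ are replaced by their symmetric decreasing rearrangements about a common pole. If $f_1,f_2$ have mean zero and values in $[-1,1]$, then optimizing one at a time makes them $\pm1$-valued, still with mean zero. Their rearrangements are then both $H(X)=\operatorname{sign}X_1$.

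The function $f_o$ has mean zero on every circle about the origin. Integrating over the two radii, we find that $\iint f_of_ok\le\iint HHk$ on the region $|X|,|Y'|\le0.8$. The complement of this region has probability at most $2\cdot0.6^{d-2}$. Since $M(f_o)=M(f)$ and $E[H(X)H(Y')]=2\theta/\pi-1$, we get
$$E[f_o(X)f_o(Y')]\le\frac{2\theta}\pi-1+4\cdot0.6^{d-2}-e^{-d/200}\big(M_0^2-|M(f)|^2\big).$$
Combining the two parts proves the lemma. ■

**Lemma 6.** *(a) Every mixture satisfies $\inf_{\mathcal C}E\,Q_m\le\theta/\pi$.*

*(b) For each $s$ one can assign a real number $g=g(m)$ to every profile so that, for every $s$-good mixture, $\int_I\operatorname{err}(\mu)\,d\mu$ is small, where $\operatorname{err}(\mu):=E|m(\mu)-h_{g(m)}(\mu)|$.*

**Proof.** For a profile $m$ and $\chi>0$, let $f_\chi(X)=1$ if $\chi X_2\le t(m(X_1))\sqrt{1-X_1^2}$, and $f_\chi(X)=-1$ otherwise. Let $\mathbf G$ be a standard Gaussian vector orthogonal to the first axis of $\mathbb R^d$, and let $\chi=|\mathbf G|$.

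Given $\mathbf x,\mathbf y$, the variables $\mathbf G\cdot\mathbf x/\sqrt{1-X_1^2}$ and $\mathbf G\cdot\mathbf y/\sqrt{1-Y_1^2}$ are standard normals of correlation $\varrho(X_1,Y_1)$. Given $\mathbf G$ instead, we may rotate it onto the second axis. Hence the mean of $Q_m(X_1,Y_1)$ equals that of $(1-f_\chi(X)f_\chi(Y))/2$.

The pair $(X_1,Y_1)$ lies in $\mathcal C$ unless $|X|$ or $|Y|$ exceeds $0.15$, which has probability $O(e^{-d/100})$. Put $\Gamma(m)=E_\chi[M_0^2-|M(f_\chi)|^2]\ge0$. Lemma 5 gives, for every mixture,
$$\inf_{\mathcal C}E\,Q_m\le\frac\theta\pi+Ce^{-d/100}-\frac12e^{-d/200}\,E\,\Gamma(m).$$
Letting $d\to\infty$ proves (a). For (b) take $d=\lceil100\ln(1/s)\rceil$, so that every $s$-good mixture has $E\,\Gamma(m)=O(\sqrt s)$.

Fix $m$. Since $\chi\in[\sqrt d/2,2\sqrt d]$ with probability at least $1/2$, we can fix $\chi$ in this interval with $M_0-|M(f_\chi)|\le2\Gamma(m)/M_0$. As $f_\chi$ is nonincreasing in $X_2$, the second coordinate of $M(f_\chi)$ is nonpositive. So there is a unit vector $\mathbf v=(v_1,v_2)$ with $v_2<0$ and $\mathbf v\cdot M(f_\chi)\ge|M(f_\chi)|-s$.

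Let $A\subseteq D$ be the set on which $f_\chi(X)\ne\operatorname{sign}(\mathbf v\cdot X)$. Then
$$2\int_A|\mathbf v\cdot X|\,dX=M_0-\mathbf v\cdot M(f_\chi)=O(\Gamma(m)+s).$$
Treating separately the strip $|\mathbf v\cdot X|\le\sqrt{\Gamma(m)+s}$, we see that $A$ has area $O(\sqrt{\Gamma(m)+s})$.

Define $g(m)=\chi v_1/|v_2|$. On the line $X_1=\mu\in I$ use the coordinate $z=\chi X_2/\sqrt{1-\mu^2}$. There $f_\chi$ changes sign at $z=t(m(\mu))$, while $\mathbf v\cdot X$ changes sign at $z=g\tau(\mu)$. All points with $|z|\le a\chi$ belong to $D$. If $A$ meets the line in length $l(\mu)$, it follows that
$$|m(\mu)-h_g(\mu)|\le\chi\,l(\mu)+4\Phi(-a\chi).$$
Integrating over $I$ and averaging over $m$, we get $\int_I\operatorname{err}=O(\sqrt d\,s^{1/4}+e^{-a^2d/8})$, which is small. ■

### 4.2. Large biases and rare events

In the next three lemmas the mixture is $s$-good and $g=g(m)$ is given by Lemma 6. We use the two-constants theorem [19] in the following form.

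*Let $\Omega\subset\mathbb C$ be an open disc, $L\subset\Omega$ a segment of positive length, and $L'\subset\Omega$ compact. There is $c>0$, depending only on these sets, such that if $f$ is analytic with $|f|\le M$ on $\Omega$, where $M\ge1$, and $|f|\le y$ on $L$, then $|f|\le My^c$ on $L'$.*

Fix unit vectors $\mathbf e,\mathbf e'\in\mathbb R^2$ at angle $\theta$. For $|\mathbf p|<1$ put $F_g(\mathbf p)=Q_{h_g}(\mathbf p\cdot\mathbf e,\mathbf p\cdot\mathbf e')$. Comparing means and covariances shows that
$$F_g(\mathbf p)=\Pr\{(W\cdot\mathbf e)(W\cdot\mathbf e')<0\},\qquad W\sim\mathcal N(g\mathbf p,\ \mathrm{Id}-\mathbf p\mathbf p^{\mathsf T}). \tag{5}$$
In particular $F_g(-\mathbf p)=F_g(\mathbf p)$.

Let $\mathbf q_1=\mathbf e$ and $\mathbf q_2=(\mathbf e-\mathbf e')/|\mathbf e-\mathbf e'|$, and write $F_{g,j}(\zeta)=F_g(\sqrt\zeta\,\mathbf q_j)$. The first direction corresponds to the pairs $(\mu,-\sigma\mu)$, with $\zeta=\mu^2$. The second corresponds to the pairs $(\mu,-\mu)$, with $\zeta=2\mu^2/(1+\sigma)$.

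At $\mathbf p=\sqrt\zeta\,\mathbf q_j$, the component $y=W\cdot\mathbf q_j$ has law $\mathcal N(g\sqrt\zeta,1-\zeta)$. Given $y$, the event in (5) has probability $1-j\,\Phi(-\beta_j|y|)$, where
$$\beta_1^2=\frac{\sigma^2}{1-\sigma^2},\qquad\beta_2^2=\frac{1+\sigma}{1-\sigma}.$$
Craig's formula [7] states that $\Phi(-|y|)=\frac1\pi\int_0^{\pi/2}\exp(-y^2/(2\sin^2\omega))\,d\omega$. Inserting it and integrating over $y$ gives
$$F_{g,j}(\zeta)=1-\frac j\pi\int_0^{\pi/2}\sqrt{\frac{1-z}{1-z\zeta}}\,\exp\Big(-\frac{g^2}2\,\frac{z\zeta}{1-z\zeta}\Big)d\omega,\qquad z=\frac{\beta_j^2}{\beta_j^2+\sin^2\omega}. \tag{6}$$

This expression is analytic for $|\zeta|<1$, and there the square root has modulus at most 1. The real part of $z\zeta/(1-z\zeta)$ exceeds $-1/2$ for $|\zeta|<1$, and it is positive for $|\zeta-\frac12|<\frac12$. Consequently
$$|F_{g,j}(\zeta)|\le2\quad\text{if }|\zeta-\tfrac12|<\tfrac12,\qquad\quad|F_{g,j}(\zeta)|\le2e^{g^2/4}\quad\text{if }|\zeta|<1. \tag{7}$$

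**Lemma 7.** *For $j=1,2$, the quantity $E\,F_{g,j}(\zeta)-\theta/\pi$ is small, uniformly for $a^2/16\le\zeta\le0.9$.*

**Proof.** Let $S(\mathbf p)=E\,F_g(\mathbf p)-\theta/\pi$. For $|\mathbf p|\le a$ the corresponding pair lies in $I^2\subset\mathcal C$, so
$$S(\mathbf p)\ge-s-\tfrac12\operatorname{err}(\mathbf p\cdot\mathbf e)-\tfrac12\operatorname{err}(\mathbf p\cdot\mathbf e').$$
By Lemma 6, the negative part of $S$ has a small integral over the disc $|\mathbf p|\le a$. If $\mathbf p$ has a uniformly random direction, then so does $W$ in (5). Hence $S$ has integral zero over this disc, and $\int|S|$ is small.

Let $a^2/16\le\zeta\le a^2/4$. On the ball of radius $a/20$ about $\sqrt\zeta\,\mathbf q_j$, both biases have modulus at least $a/10$. By (4), $S$ is Lipschitz on this ball with an absolute constant. Thus $|S(\sqrt\zeta\,\mathbf q_j)|^3=O(\int|S|)$, which proves the claim for these $\zeta$. The first bound in (7) and the two-constants theorem extend it to the whole interval. ■

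**Lemma 8.** *The quantities $\operatorname{err}(b)$ and $\operatorname{err}(-b)$ are small.*

**Proof.** Let $a/2\le|\mu|\le b$. We first show that $h_g(\mu)$ is the best response to a neighbor of bias $-\sigma\mu$ rounded by $h_g$. We have
$$\varrho:=\varrho(\mu,-\sigma\mu)=-\sigma\sqrt{\frac{1-\mu^2}{1-\sigma^2\mu^2}},\qquad\tau(-\sigma\mu)=\varrho\,\tau(\mu).$$
In general $\partial Q(u,v;\varrho)/\partial u=\frac12-\Phi\big((t(v)-\varrho\,t(u))/\sqrt{1-\varrho^2}\big)$. For $v=h_g(-\sigma\mu)$ this becomes
$$\frac12-\Phi\Big(\frac{|\varrho|}{\sqrt{1-\varrho^2}}\big(t(u)-t(h_g(\mu))\big)\Big).$$
Here $t'\ge1$ and $|\varrho|$ is bounded away from zero. Integrating in $u$ gives
$$Q(u,h_g(-\sigma\mu);\varrho)\le F_{g,1}(\mu^2)-c\,(u-h_g(\mu))^2\qquad(-1\le u\le1). \tag{8}$$

Now let $|\mu'+\sigma\mu|\le a/10$. Then $(\mu,\mu')\in\mathcal C$ and $a/5\le|\mu'|\le b$. By (4) and the Lipschitz bounds for $Q$,
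$$\frac\theta\pi-s\le E\,Q_m(\mu,\mu')\le E\,Q\big(m(\mu),h_g(-\sigma\mu);\varrho\big)+\operatorname{err}(\mu')+C|\mu'+\sigma\mu|.$$
Together with (8), Lemma 7 and Jensen's inequality, this yields
$$\operatorname{err}(\mu)^2\le C\big(s^c+\operatorname{err}(\mu')+|\mu'+\sigma\mu|\big). \tag{9}$$

Let $\mu_0=\pm b$ and $\mu_{i+1}=-\sigma\mu_i$. Let $k$ be the last index with $|\mu_k|\ge a/2$; it is an absolute constant. Write the bound of Lemma 6 as $\int_I\operatorname{err}\le Cs^{c'}$. The interval of radius $as^{c'/2}/10$ about $\mu_{k+1}$ lies in $I$, so it contains a point $\mu'$ with $\operatorname{err}(\mu')=O(s^{c'/2})$. By (9), $\operatorname{err}(\mu_k)$ is small. Applying (9) to $(\mu_i,\mu_{i+1})$ for $i=k-1,\dots,0$ completes the proof. ■

**Lemma 9.** *For every $K\ge1$ we have $\Pr\{|g|>K\}\ge e^{-CK^2}-Cs^c$.*

**Proof.** Let $q=\Pr\{|g|>K\}$; we may assume $q\le1/2$. Write $E_K[\,\cdot\,]$ for $E[\,\cdot\;\mathbf 1_{|g|\le K}]$ and let $\Psi(\zeta)=E_K[F_{g,2}(\zeta)-\theta/\pi]$.

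By Lemma 7, $|\Psi|\le q+Cs^c$ on $[a^2/16,0.9]$. By (7), $|\Psi|\le3e^{K^2/4}$ on the unit disc. Hence, for an absolute constant $c'>0$,
$$|\Psi(\zeta)|\le y:=3e^{K^2/4}(q+Cs^c)^{c'}\qquad\text{for }|\zeta|\le\tfrac12.$$

Let $L_k$ be the Laguerre polynomials of parameter $-1/2$. We use the classical identities (see [20])
$$\sum_kL_k(x)u^k=(1-u)^{-1/2}e^{-xu/(1-u)},\qquad\frac{x^N}{N!}=\sum_{k=0}^N(-1)^k\binom{N-1/2}{N-k}L_k(x).$$
By the first identity and (6), the coefficient of $\zeta^k$ in $\Psi$, for $k\ge1$, is
$$-\frac2\pi\,E_K[L_k(g^2/2)]\int_0^{\pi/2}z^k\sqrt{1-z}\,d\omega.$$
Its modulus is at most $2^ky$ by Cauchy's estimate. For $j=2$ we have $z\ge1/2$, so $|E_K[L_k(g^2/2)]|\le C4^ky$.

Now $0<\binom{N-1/2}{N-k}\le\binom Nk$ and $\binom{N-1/2}N\ge2^{-N}$. The second identity therefore gives
$$\frac{(K^2/2)^N}{N!}\ge E_K\Big[\frac{(g^2/2)^N}{N!}\Big]\ge2^{-N-1}-C5^Ny.$$
For $N=\lceil11K^2\rceil$ the left side is at most $(e/22)^N\le8^{-N}$. Hence $y\ge c\,10^{-N}$, and the definition of $y$ gives $q+Cs^c\ge e^{-CK^2}$. ■

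To summarize, define for each profile, with $g=g(m)$,
$$\Delta(m)=\int_I|m-h_g|\,d\mu+|m(b)-h_g(b)|+|m(-b)-h_g(-b)|,\qquad A(m)=\frac{1-m(b)m(-b)}2.$$

**Theorem 10.** *There are absolute constants $0<c_1\le1\le C_1$ with the following property. For each $0<s<1/2$ there is a map $m\mapsto g(m)$ such that every $s$-good mixture satisfies, for all $K\ge1$,*
$$E\,\Delta(m)\le C_1s^{c_1},\qquad\Big|E\,A(m)-\frac\theta\pi\Big|\le C_1s^{c_1},\qquad\Pr\{|g|>K\}\ge e^{-C_1K^2}-C_1s^{c_1}.$$

**Proof.** The first bound follows from Lemmas 6 and 8, and the third is Lemma 9. Since $\varrho(b,-b)=0$, we have $A(h_g)=F_{g,2}(\zeta)$ with $\zeta=2\sigma/(1+\sigma)<0.9$. Also $|A(m)-A(h_g)|\le\Delta(m)$. The second bound thus follows from the first and from Lemma 7. ■

## 5. The hard instances

We shall weight the vertices so that $h_g$ is infeasible when $|g|$ is large. We shall weight the edges so that a mixture falls short of $\theta/\pi$ unless it uses such values of $g$. This alone is not enough, because a cut could use different values of $g$ in different parts of the unique game and be feasible on average.

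To prevent this we use the pair $(b,-b)$. For this pair the two bits in (3) are independent. Its edges can therefore join unrelated parts of the game at no cost to the intended cut, and they penalize any variation of $g$.

### 5.1. The choice of the weights

Let $q=\varepsilon/8$ and $\mu_*=a(\eta_0+3q)/(6(1-q))$. Then $a(\eta_0+\varepsilon)/16\le\mu_*\le a/2$. Let $\nu$ spread mass $1-q$ uniformly on $[\mu_*,2\mu_*]$ and mass $q$ uniformly on $[-a,-a/2]$. This distribution is supported in $I$, has mean $a\eta_0/4$, and has density at most $1/\mu_*$. Write $\nu(m)=\int m\,d\nu$ and set
$$K=\frac2{\mu_*}\sqrt{2\ln(8/\varepsilon)},$$
so that $K\ge2$ and $K^2=O(\Lambda)$. If $g\ge K/2$, then $h_g\ge1-\varepsilon/8$ on $[\mu_*,2\mu_*]$. Hence
$$\nu(h_g)\ge1-3\varepsilon/8\qquad\text{for }g\ge K/2. \tag{10}$$

The remaining parameters are
$$p=\tfrac12e^{-C_1K^2},\quad\kappa=\min\Big\{\frac{\varepsilon\mu_*}8,\ \frac{p\varepsilon e^{-4K^2}}{64}\Big\},\quad s=\Big(\frac{\kappa p}{24C_1}\Big)^{1/c_1},\quad\lambda=\frac s{20},\quad\gamma=\frac{\lambda\kappa p}{16}.$$
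Since $\varepsilon$ and $\mu_*$ are at least $e^{-K^2}$, we have
$$\gamma\ge e^{-C\Lambda}. \tag{11}$$
From now on $g(m)$ and $\Delta(m)$ refer to this value of $s$.

Let $\mathcal B\subset(-1,1)$ be a finite grid containing $\pm b$, and let $[\mu]$ be the grid point nearest to $\mu$, with ties broken upwards. A *step profile* is one that satisfies $m(\mu)=m([\mu])$ for all $\mu$. We take the grid so fine that:

- $|[\mu]-\mu|\le\varepsilon/100$ on $I$;
- the finite set $[\mathcal C]=\{([\mu],[\mu']):(\mu,\mu')\in\mathcal C\}$ lies in $\mathcal C^+$;
- $|Q_m([\mu],[\mu'])-Q_m(\mu,\mu')|\le\gamma$ on $\mathcal C$, for every step profile $m$.

The last condition can be met because only the argument $\varrho$ of $Q$ changes.

**Lemma 11.** *There is a distribution $\mathcal D$ on $[\mathcal C]$ such that every step profile satisfies $E_{\mathcal D}\,Q_m\le\theta/\pi+\psi(m)$, where*
$$\psi(m)=\lambda\Big[\frac\theta\pi-A(m)-2\Delta(m)+\frac\kappa2\Big(\mathbf 1_{|g(m)|>K}-\frac p2\Big)\Big].$$

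**Proof.** Note that $|\psi|\le10\lambda$ and that $[\mathcal C]$ is finite. By the minimax theorem it suffices to find, for every mixture of step profiles, a pair in $[\mathcal C]$ at which $E\,Q_m\le\theta/\pi+E\,\psi$.

If the mixture is not $s$-good, some pair in $[\mathcal C]$ has $E\,Q_m<\theta/\pi-20\lambda+\gamma$, which is enough. If it is $s$-good, then Theorem 10 and the equality $3C_1s^{c_1}=\kappa p/8$ give $\Pr\{|g|>K\}\ge p$ and
$$E\,\psi\ge\lambda\Big(-\frac{\kappa p}8+\frac{\kappa p}4\Big)=2\gamma.$$
By Lemma 6(a), some pair in $[\mathcal C]$ has $E\,Q_m\le\theta/\pi+2\gamma$. ■

**Lemma 12.** *Every mixture of step profiles with $|E\,\nu(m)|\le1-\varepsilon$ satisfies*
$$E\,E_{\mathcal D}\,Q_m+\lambda\,\frac{1-E[m(b)]\,E[m(-b)]}2\le(1+\lambda)\frac\theta\pi-2\gamma. \tag{12}$$

**Proof.** The fraction on the left equals $E\,A(m)+\frac12\operatorname{Cov}(m(b),m(-b))$. Let $\mathcal V$ be the variance of $h_g(b)$. Since $h_g(-b)=-h_g(b)$, the covariance is at most $-\mathcal V+2E\,\Delta$. By Lemma 11, the left side of (12) is therefore at most
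$$(1+\lambda)\frac\theta\pi+\lambda\Big[-E\,\Delta-\frac{\mathcal V}2+\frac\kappa2\Big(\Pr\{|g|>K\}-\frac p2\Big)\Big].$$
We must show that the bracket is at most $-\kappa p/8$. This is clear if $\Pr\{|g|>K\}\le p/4$, and also if $E\,\Delta\ge\kappa$.

In the remaining case, assume that $\Pr\{g>K\}\ge p/8$; the other sign is symmetric because $h_{-g}=-h_g$. The bound on the density of $\nu$ gives
$$E\,\nu(h_g)\le1-\varepsilon+\kappa/\mu_*\le1-7\varepsilon/8.$$
On the other hand, (10) gives $E\,\nu(h_g)\ge1-3\varepsilon/8-2\Pr\{g<K/2\}$. Hence $\Pr\{g<K/2\}\ge\varepsilon/4$.

The value $h_g(b)$ increases with $g$. Since $2<\tau(b)^2<3$, we have
$$h_K(b)-h_{K/2}(b)\ge K\tau(b)\,\varphi(K\tau(b))\ge e^{-2K^2}.$$
It follows that $\mathcal V\ge\frac p8\cdot\frac\varepsilon4\cdot e^{-4K^2}\ge2\kappa$, and the bracket is at most $-\kappa/2$. ■

### 5.2. The reduction

Let $P_\mu$ be the product measure on $\{-1,1\}^R$ whose coordinates have mean $\mu$. Influences and the noise operator $T_{1-\delta}$ are taken with respect to this measure. For $f$ with values in $[-1,1]$, each influence of $T_{1-\delta}f$ is at most 1 and is convex in $f$, and these influences sum to at most $1/\delta$.

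We need the following consequence of Mossel's theorem [13, Theorem 1.14]. There are $\delta,\iota>0$, independent of $R$, with this property. Let $(\mu,\mu')\in[\mathcal C]$, let $(x,y)\sim P_{\mu,\mu'}^{\otimes R}$, and let $F,F'$ take values in $[-1,1]$. If all influences of $T_{1-\delta}F$ and $T_{1-\delta}F'$ are at most $\iota$, then
$$\frac{1-E[F(x)F'(y)]}2\le Q\big(EF,EF';\varrho(\mu,\mu')\big)+\frac\gamma4. \tag{13}$$
Indeed, (3) has full support and $-1<\varrho<0$, so the cited theorem gives this inequality for the smoothed functions, with an arbitrarily small error. Smoothing changes $E[FF']$ by at most $\sup_k|\varrho|^k(1-(1-\delta)^{2k})$, which tends to zero with $\delta$.

**Theorem 13.** *Assume the UGC. For all $0\le\eta_0\le\eta<1$ there are $\gamma\ge e^{-C\Lambda}$ and $c_*\in(1/2,1)$ such that it is NP-hard to distinguish weighted graphs with $w^*(\eta_0)\ge c_*-\gamma/4$ from those with $w^*(\eta)\le\alpha c_*-\gamma$. If also $\mathrm{NP}\ne\mathrm{RP}$, then $r(\eta_0,\eta)\le\alpha-e^{-C\Lambda}$.*

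**Proof.** Take $\gamma$ as in Section 5.1 and let $c_*=(1+\lambda)(1+\sigma)/2$. We start from a unique game whose parameter $\xi$ is sufficiently small in terms of the constants chosen so far.

*The graph.* Let $V_0=U'\times\mathcal B\times\{-1,1\}^R$. Give the node $(v,\mu,x)$ the mass $\bar\nu(\mu)P_\mu(x)/|U'|$, where $\bar\nu$ is the image of $\nu$ under $[\,\cdot\,]$. Write $(x\circ\pi)_j=x_{\pi(j)}$. Edges are generated by two experiments.

1. *With total weight $1$.* Choose $u\in U$, two independent neighbors $v,v'$ of $u$, a pair $(\mu,\mu')\sim\mathcal D$, and $(x,y)\sim P_{\mu,\mu'}^{\otimes R}$. Join $(v,\mu,x\circ\pi_{uv})$ to $(v',\mu',y\circ\pi_{uv'})$.
2. *With total weight $\lambda$.* Choose $v,v'\in U'$, $x\sim P_b$ and $y\sim P_{-b}$, all independently. Join $(v,b,x)$ to $(v',-b,y)$.

Next we remove the masses. Let $H=\lceil200|V_0|/\varepsilon\rceil$. Replace each node $z$ by $n_z\ge1$ copies, where $|n_z-H\cdot\mathrm{mass}(z)|\le2$. Divide the weight of each edge equally among the pairs of copies of its ends, and discard loops. With $n_1=\sum_zn_z$ we have
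$$\sum_z\Big|\frac{n_z}{n_1}-\mathrm{mass}(z)\Big|\le\frac\varepsilon{50},\qquad\varepsilon n_1\ge198. \tag{14}$$
Add $n_2$ isolated vertices, where $0.25\,\varepsilon n_1\le n_2\le0.3\,\varepsilon n_1$ and $n=n_1+n_2$ is even.

The real numbers involved form a fixed finite list. We replace them by rationals so that the weight of every cut changes by at most $\gamma/8$. The construction takes polynomial time.

*Completeness.* Suppose that $\ell$ satisfies a fraction $1-\xi$ of the game. Give all copies of $(v,\mu,x)$ the value $x_{\ell(v)}$. By (3), the first experiment contributes at least $(1+\sigma)/2-2\xi$. The second contributes $\lambda(1+b^2)/2=\lambda(1+\sigma)/2$. For $\xi\le\gamma/16$ the weight is thus at least $c_*-\gamma/4$.

By (14) and the choice of the grid, the sum of the assigned values is within $0.03\,\varepsilon n_1$ of $a\eta_0n_1/4$. The isolated vertices can therefore bring the total to the even integer $2\lfloor a\eta_0n_1/8\rfloor$, which lies in $[0,\eta_0n]$.

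*Soundness.* Suppose that no labeling satisfies more than a fraction $\xi$ of the game, and consider a feasible cut. Let $f_{v,\mu}(x)$ be the average value of the copies of $(v,\mu,x)$. Define
$$F_{u,\mu}(x)=E_{v\sim u}\,f_{v,\mu}(x\circ\pi_{uv}),\qquad m_u(\mu)=E_{P_\mu}F_{u,\mu}\qquad(\mu\in\mathcal B).$$
A uniformly random $u$ gives a mixture of step profiles $m_u$.

The values of the $n_1$ copies have a sum of modulus at most $\eta n+n_2\le(1-1.4\varepsilon)n_1$. By (14), $|E_u\nu(m_u)|\le1-\varepsilon$, so Lemma 12 applies. Before the rounding of the weights, the cut has weight
$$E_u\,E_{\mathcal D}\,\frac{1-E[F_{u,\mu}(x)F_{u,\mu'}(y)]}2+\lambda\,\frac{1-E_u[m_u(b)]\,E_u[m_u(-b)]}2. \tag{15}$$

Call $u$ *bad* if some $T_{1-\delta}F_{u,\mu}$ has a coordinate $i$ of influence greater than $\iota$, and label such a $u$ by $i$. For each $v$, list the coordinates that have influence at least $\iota/2$ on some $T_{1-\delta}f_{v,\mu}$. The list has at most $2|\mathcal B|/(\delta\iota)$ elements. Label $v$ by a random one, or arbitrarily if the list is empty.

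By convexity, if $u$ is bad then $\pi_{uv}^{-1}(i)$ is on the list of at least a fraction $\iota/2$ of its neighbors $v$. Hence
$$\xi\ge\Pr\{u\text{ is bad}\}\cdot\frac{\delta\iota^2}{4|\mathcal B|}.$$
For $\xi$ small enough, at most a fraction $\gamma/4$ of the $u$ are bad.

Applying (13) to the other $u$, we find that (15) exceeds the left side of (12) by at most $\gamma/2$. By Lemma 12 and (2), the weight of the cut is at most
$$\alpha c_*-2\gamma+\frac\gamma2+\frac\gamma8\le\alpha c_*-\gamma.$$
Together with (11), this proves the first assertion.

Finally, $\alpha c_*-\gamma\le(\alpha-3\gamma/4)(c_*-\gamma/4)$, and the total weight of the graph is at most 2. An algorithm of ratio $\alpha-\gamma/2$ would therefore exceed $\alpha c_*-\gamma$ by a fixed margin with constant probability in the first case, and would never do so in the second. This would give $\mathrm{NP}=\mathrm{RP}$. Since $\Lambda\ge\ln2$, the factor $1/2$ can be absorbed in $C$. ■

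## 6. Conclusions

Theorems 4 and 13 together prove (1). Its two extreme cases read as follows.

**Corollary 14.** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$.*

*(a) For every $0\le\eta<1$, the approximation threshold of MaxCUT-LU satisfies $\alpha(1-\varepsilon)\le r(\eta,\eta)\le\alpha-\varepsilon^{C}$.*

*(b) As $\delta\to0$, the supremum of the $\varepsilon$ for which $r(0,1-2\varepsilon)\ge\alpha-\delta$ is*
$$\Theta\Bigg(\sqrt{\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}}\Bigg).$$

**Proof.** In (a) the lower bound is [9, Theorem 11]. The upper bound follows from Theorem 13, because $\eta+\varepsilon\ge1/2$ and hence $\Lambda\le4\ln(1/\varepsilon)$. In (b) we have $\Lambda=\varepsilon^{-2}\ln(1/\varepsilon)$. By (1), the condition $c\Lambda\ge\ln(1/\delta)$ is sufficient and the condition $C\Lambda\ge\ln(1/\delta)$ is necessary. Solving for $\varepsilon$ gives the claim. ■

**Table 1.** The loss when each shore must have at least $\varepsilon n$ vertices, assuming the UGC and $\mathrm{NP}\neq\mathrm{RP}$.

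| Unbalance of the benchmark | Loss $\alpha-r(\eta_0,\eta)$ |
|---|---|
| $\eta_0=\eta$ (MaxCUT-LU) | $\varepsilon^{\Theta(1)}$ |
| $\varepsilon\le\eta_0\le\eta$ | $\varepsilon^{\Theta(1/\eta_0^2)}$ |
| $\eta_0\le\min\{\varepsilon,\eta\}$ (including bisections) | $\varepsilon^{\Theta(1/\varepsilon^2)}$ |

The constants $c$ and $C$ given by our proofs are far apart. In particular, we do not determine the exact exponent of $\varepsilon$ in Corollary 14(a). The hard instances have very unequal weighted degrees, and the hardness result makes no claim about regular graphs.
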